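# Lower Bounds for Nonlinear Asymmetric Embeddings into $\ell_\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk (SODA 2003) used Gaussian matrices to embed a product of $k$ Euclidean spaces into $\ell_\infty$ with distortion $c$. A given distance shrinks with probability at most $1/N_1$, and grows by more than a factor $c$ with probability at most $1/N_2$. With $\lambda=\ln N_1$ and $W=k\lambda N_2$, dimension $\tilde O(k\lambda W^{1/(c^2-1)})$ suffices. We prove lower bounds for all random maps chosen independently of the data. The maps may be nonlinear and discontinuous, and need to work at only one distance scale, with a constant margin.

Our first result is that dimension $\tilde\Omega(k\lambda W^{1/\lfloor c^2\rfloor})$ is necessary. This holds for every fixed $c$, for $N_1\ge3$ and $N_2\ge2$, and for Euclidean spaces of dimension at least a constant times $\log(kN_1N_2)$. The two exponents meet as $c^2$ approaches an integer from below. In particular, no constant distortion allows a contraction probability exponentially small in the dimension, or a dimension linear in $k$.

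Our second result is a lower bound of $N_2^{1/(c^p-1)}/9$ for infinite-dimensional $\ell_p$, when $1\le p\le2$ and $c^p\ge2$. For $\ell_2$ it determines the exponent of $N_2$ for every $c\ge\sqrt2$.

## 1 Introduction

Embedding $\ell_2^m$ into $\ell_\infty$ with constant distortion requires dimension exponential in $m$. Indyk [Ind03] observed that near neighbor search needs much less. It suffices that a random map almost never contracts a given pair, and that it expands a given pair too much with probability at most $1/2$. Such an *asymmetric* embedding exists in dimension polylogarithmic in the number of points. It extends to the *product* of $k$ Euclidean spaces, whose norm is the largest of the $k$ Euclidean norms. Near neighbor search in the product thereby reduces to the same problem in $\ell_\infty$ [Ind98].

Let $1/N_1$ and $1/N_2$ bound the probabilities of contraction and expansion, and put
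$$\lambda=\ln N_1,\qquad W=k\lambda N_2 .$$
With its parameters optimized, the construction of [Ind03] has dimension $\tilde O(k\lambda W^{1/(c^2-1)})$ for distortion $c$. A factor of about $k\lambda$ is to be expected. The remaining factor is the price of a union bound over the coordinates, and one could hope that a better map avoids it.

Nonlinear maps are the natural candidates. The near neighbor reduction works at one distance scale and never uses linearity. At one scale, nonlinear maps can be far stronger than linear ones: for $\ell_1$ they achieve dimension polynomial in $\lambda$, while linear maps need dimension exponential in $\lambda$ (Section 5). Moreover, sketches of $O(k\log(kN_1N_2))$ bits distinguish near pairs from far pairs [KOR98]. So the extra factor cannot be explained by the length of a sketch.

In this paper we show that an extra factor is nevertheless necessary. For fixed $c$, and Euclidean spaces of at least logarithmic dimension, every such random map needs dimension
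$$\Omega\!\left(\frac{k\lambda\,W^{1/\lfloor c^2\rfloor}}{\ln^2W}\right).$$
The exponent $1/\lfloor c^2\rfloor$ is within a factor $c^2/(c^2-1)$ of the Gaussian one. The two agree in the limit as $c^2$ increases to any of $2,3,4,\dots$. For example, at distortion just below $2$ the optimal dimension is about $(k\lambda)^{4/3}N_2^{1/3}$. The bound also applies to maps that only preserve near neighbors among $n$ points, with $\lambda=\ln n$ and $N_2=2$.

Our second result removes the rounding of $c^2$ from the exponent of $N_2$, for $c\ge\sqrt2$. It also covers the single-scale embeddings of $\ell_p$, $1\le p<2$, mentioned at the end of [Ind03]. We do not determine the exponents of $k$ and $\lambda$ between the integer thresholds. Nor do we match the upper bound as $c\to1$; Section 5 describes an obstacle to doing so.

| Parameters | Gaussian map [Ind03] | Any map (here) |
|---|---|---|
| general | $k\lambda W^{1/(c^2-1)}$ | $k\lambda W^{1/\lfloor c^2\rfloor}$ |
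| $k=1$, $N_2=2$ | $\lambda^{1+1/(c^2-1)}$ | $\lambda^{1+1/\lfloor c^2\rfloor}$ |
| $N_1=3$, $N_2=2$ | $k^{1+1/(c^2-1)}$ | $k^{1+1/\lfloor c^2\rfloor}$ |
| $k=1$, $N_1=3$, $c\ge\sqrt2$ | $N_2^{1/(c^2-1)}$ | $N_2^{1/(c^2-1)}$ |

Table 1: Dimension of asymmetric embeddings of a product of $k$ infinite-dimensional Euclidean spaces, for fixed distortion $c>1$. Factors polynomial in $\log W$ are omitted.

We mention the closest earlier work. For a linear map, contraction is a small-ball event for a seminorm, and estimates such as those of [LO05] are available. Limitations of random linear embeddings of general norms appear in [ANNRW17]. Neither addresses arbitrary maps.

For the Euclidean diameter in dynamic streams, Padaki, Singal and Waingarten [PSW26] and Giliberti and Hajiaghayi [GH26] proved space lower bounds of $n^{\Omega(1/(c^2\log c))}$. Embeddings into $\ell_\infty$ yield such streaming algorithms [KPSW25, PSW26], so these results constrain embeddings too. However, they concern the regime where $N_2$ is polynomial in $n$, and they lose a factor of order $\log c$ in the exponent. We know of no earlier bound for nonlinear maps that is superlinear in $k$ or $\lambda$ when $N_2$ is constant.

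**Our techniques.** It is not enough to examine one coordinate at a time. A map may expand half of all near pairs, and the errors of its coordinates may overlap in any way. We therefore argue about all coordinates together.

Let $j=\lfloor c^2\rfloor$, and consider a walk of $j+1$ random steps. If the steps are independent, the walk has length about $\sqrt{j+1}$, measured in steps. If they are almost parallel, its length is about $j+1$. The ratio of the two exceeds $c$.

We place the independent walk inside a tree of such walks, in which each vertex has $t$ children. Each vertex reports the bounding box of the images of the leaves below it. A box in $\mathbb R^d$ has only about $d$ bits, so it reveals about $d/t$ bits about the step to any one child. Leaves whose images are too far away are pruned by a broadcast of about $t^j/N_2$ bits.

If both quantities are small compared with $k\lambda$, we can straighten the walk in one of the $k$ factors at small cost in relative entropy, while its endpoint still survives the pruning. This produces a far pair that is contracted too often. Hence $d/t+t^j/N_2\gtrsim k\lambda$ for all $t$, and the bound follows.

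Several ingredients have antecedents. For $j=1$, the balance between $t$ and $d/t$ is the one behind the protocol of Babai, Frankl and Simon for disjointness under product distributions [BFS86]. The factor $k$ comes from the direct sum method of [BJKS04]. Lemma 3.1 is a crude entropic form of reverse hypercontractivity [Bor82, BN16], a tool applied to distance-sensitive hashing in [ACPS18]. Orthogonal and opposite directions are compared in the streaming lower bound of [AS15], and this comparison is iterated in [GH26].

## 2 Preliminaries

**Notation.** We write $X=(\ell_2^m)^k$ for the product of $k$ copies of $\ell_2^m$, with norm $\|x\|=\max_b|x^b|_2$. The vectors $x^1,\dots,x^k$ are the *blocks* of $x$. Throughout, $N_1\ge3$, $N_2\ge2$, $\lambda=\ln N_1$ and $W=k\lambda N_2$. The symbols $\tilde O,\tilde\Omega$ hide factors polynomial in $\log W$, for fixed $c$.

**Embeddings.** Let $f$ be a random map from a normed space to $\mathbb R^d$. It is an *asymmetric embedding* with distortion $c$ if, for all $x\ne y$,
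$$\Pr[|f(x)-f(y)|_\infty\le\|x-y\|]\le\frac1{N_1},\qquad \Pr[|f(x)-f(y)|_\infty>c\|x-y\|]\le\frac1{N_2}.$$
Up to scaling, this is the guarantee of [Ind03, Theorem 3.1].

Our lower bounds need only a weaker property. For $\beta>0$, we call $f$ a *$(c,\beta)$-gap embedding* if

- **(a)** whenever $\|x-y\|\le1$, we have $\Pr[|f(x)-f(y)|_\infty>1]\le1/N_2$;
- **(b)** whenever $\|x-y\|\ge c$, we have $\Pr[|f(x)-f(y)|_\infty\le1+\beta]\le1/N_1$.

If $f$ is an asymmetric embedding with distortion $c$, then $f/c$ is a $((1+\beta)c,\beta)$-gap embedding for every $\beta>0$.

For comparison we record the upper bound.

**Claim 1** ([Ind03]). *For fixed $c>1$, the space $X$ has an asymmetric embedding with distortion $c$ and $d=\tilde O(k\lambda W^{1/(c^2-1)})$.*

*Proof.* For $T\ge1$, let $\tau=\Omega(e^{-T^2/2}/T)$ be the probability that a standard normal variable exceeds $T$ in absolute value. Project each block on $\lceil\lambda/\tau\rceil$ independent standard Gaussian vectors, and divide by $T$. Considering the longest block of $x-y$ shows that contraction has probability at most $(1-\tau)^{\lambda/\tau}\le1/N_1$. Expansion has probability at most
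$$k\lceil\lambda/\tau\rceil e^{-c^2T^2/2}=O\big(k\lambda Te^{-(c^2-1)T^2/2}\big).$$
This is at most $1/N_2$ for some $T$ with $e^{T^2/2}=\tilde O(W^{1/(c^2-1)})$. ∎

**Probability.** We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. We use their chain rules and Pinsker's inequality. By data processing, any event $E$ satisfies
$$\mathrm{KL}(Q\|P)\ge Q(E)\ln\frac1{P(E)}-\ln2.\tag{1}$$
The uniform distribution on $\{-1,1\}^m$ is denoted by $U$. Section 4 uses the following consequence of reverse hypercontractivity.

**Claim 2** ([Bor82, MORSS06]). *Let $x\sim U$, and obtain $y$ by flipping each coordinate of $x$ independently with probability $\epsilon\in(0,1/2]$. Then all $A,B\subseteq\{-1,1\}^m$ satisfy*
$$\Pr[x\in A,\ y\in B]\ge(U(A)U(B))^{1/(2\epsilon)}.$$

## 3 Lower bound for the product of Euclidean norms

**Theorem 3.1.** *For all $c\ge1$ and $\beta>0$ there are $\gamma,C>0$ with the following property. If $m\ge C\ln(kN_1N_2)$, then every $(c,\beta)$-gap embedding of $(\ell_2^m)^k$ into $\ell_\infty^d$ satisfies*
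$$d\ \ge\ \gamma\,\frac{k\lambda\,W^{1/\lfloor c^2\rfloor}}{\ln^2W}.$$
*The same holds for asymmetric embeddings with distortion $c$, with constants depending only on $c$.*

The last statement follows from the first by choosing $\beta$ so small that $\lfloor(1+\beta)^2c^2\rfloor=\lfloor c^2\rfloor$. In the rest of this section, constants may depend on $c$ and $\beta$. We may assume $d\le W^2$, since otherwise the bound holds.

Put $j=\lfloor c^2\rfloor$. Since $c^2<j+1$, we can fix $\eta\in(0,1)$ with
$$(1-\eta)^{j+1}(j+1)\ge(1+\eta)c^2.\tag{2}$$
For $w,w'\in\{-1,1\}^m$ define
$$\rho(w,w')=\prod_{s=1}^m\big(1+(1-\eta)w_sw'_s\big),\qquad \nu(w,w')=4^{-m}\rho(w,w').$$
Thus $\nu$ is the distribution of two uniform sign vectors with correlation $1-\eta$. The following lemma says that any two nearly uniform directions can be made almost parallel at small cost.

**Lemma 3.1.** *Any two distributions $\alpha,\alpha'$ on $\{-1,1\}^m$ have a coupling $\pi$ with*
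$$\mathrm{KL}(\pi\|\nu)\le C_\eta\big(\mathrm{KL}(\alpha\|U)+\mathrm{KL}(\alpha'\|U)\big),\qquad C_\eta=\frac{4\ln(4/\eta)}{\eta^2}.$$

*Proof.* First let $m=1$, and let $a,a'$ be the means of $\alpha,\alpha'$. By Pinsker's inequality, the sum in parentheses is at least $(a^2+a'^2)/2$. Note also that $\nu\ge\eta/4$ everywhere.

If $|a|+|a'|\le\eta$, take $\pi(w,w')=\nu(w,w')+(aw+a'w')/4$. This is a coupling, and
$$\mathrm{KL}(\pi\|\nu)\le\sum\frac{(\pi-\nu)^2}{\nu}\le\frac{a^2+a'^2}{\eta}.$$
Otherwise $a^2+a'^2>\eta^2/2$, and any coupling satisfies $\mathrm{KL}(\pi\|\nu)\le\ln(4/\eta)$. The bound holds in both cases.

For general $m$, generate the coordinates in order. Draw $(w_s,w'_s)$ from the above coupling of $\alpha(\cdot\mid w_{<s})$ and $\alpha'(\cdot\mid w'_{<s})$. The marginals of the result are $\alpha$ and $\alpha'$. Applying the chain rule to the three relative entropies finishes the proof. ∎

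**The near and far distributions.** Let $M=\lceil200(j+1)kmN_2\rceil$ and $\Gamma=(\mathbb Z_M^m)^k$. We regard $u\in\Gamma$ as a point of $X$ by taking representatives in $\{0,\dots,M-1\}$ and dividing by $\sqrt{(1+\eta)(j+1)m}$. A *step* is an element of $(\{-1,1\}^m)^k$.

Fix an integer $t\ge1$. Consider the complete $t$-ary tree with its root at level $1$ and its $t^j$ leaves at level $j+1$. Choose $y\in\Gamma$ uniformly, and give each vertex an independent uniform step. The *position* of the root is $y$ plus its step. The position of any other vertex is the position of its parent plus its own step. All these choices are independent of $f$. We denote the resulting distribution by $P$.

Let $v_1,\dots,v_{j+1}$ be the leftmost path from the root to a leaf. Denote its steps by $z_1,\dots,z_{j+1}$ and its positions by $u_1,\dots,u_{j+1}$. Put $x=u_{j+1}$, so that $x=y+z_1+\dots+z_{j+1}$ in $\Gamma$.

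For each block $b$, define $P_b$ by its density
$$\frac{dP_b}{dP}=\prod_{h=1}^j\rho(z_h^b,z_{h+1}^b).$$
Under $P_b$, the vectors $z_1^b,\dots,z_{j+1}^b$ form a Markov chain with correlation $1-\eta$ between consecutive terms. They are still independent of $y$ and $f$.

**Claim 3.** *If $C$ is large enough, then*
$$P[\|x-y\|>1]\le\frac{0.02}{N_2},\qquad P_b[\|x-y\|<c]\le\frac{0.01}{N_1}.$$

*Proof.* Let $z=z_1+\dots+z_{j+1}$, computed over the integers. In each block, the squared coordinates of $z$ are independent and lie in $[0,(j+1)^2]$. Under $P$ their mean is $j+1$. Under $P_b$, in block $b$, their mean is at least $(1-\eta)^j(j+1)^2$.

By Hoeffding's inequality, each of the following fails with probability $e^{-\Omega(m)}$:

- under $P$, for a given block $b$, we have $|z^b|_2^2\le(1+\eta)(j+1)m$;
- under $P_b$, we have $|z^b|_2^2\ge(1-\eta)^{j+1}(j+1)^2m$.

The sum $y+z$ wraps around modulo $M$ with probability at most $2(j+1)km/M\le0.01/N_2$. A union bound over the blocks gives the first inequality. Since $M\ge2(j+1)$, wrapping around can only increase the difference in a coordinate. Hence the second inequality follows from (2). ∎

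**Discretization.** We next replace $f$ by a map with a small range. Put
$$\theta=\lceil2/\beta\rceil,\qquad R=\lceil100\,d\,\theta N_2\rceil,\qquad D=d+\lceil\log_2(100N_1)\rceil.$$
Choose $\zeta\in\{0,\dots,R-1\}^d$ uniformly, and write
$$\lfloor2f(u)/\beta\rfloor+\zeta=R\,F(u)+G(u),\qquad F(u)\in\mathbb Z^d,\quad G(u)\in\{0,\dots,R-1\}^d.$$
Let $\chi:\mathbb Z^d\to\{0,1\}^{D-d}$ be a uniformly random function, and define
$$g(u)=\big(G(u),\,(\theta+1)\chi(F(u))\big)\in\{0,\dots,R-1\}^D\qquad(u\in\Gamma).$$
We include $\zeta$ and $\chi$ in $P$ and $P_b$, independently of everything else. Call $u,u'$ *compatible* if $|g(u)-g(u')|_\infty\le\theta$.

If $|f(u)-f(u')|_\infty\le1$, the rounded vectors differ by at most $\theta$ in each coordinate. Then $F(u)=F(u')$, and the points are compatible, except with probability $d\theta/R\le0.01/N_2$.

If $|f(u)-f(u')|_\infty>1+\beta$, the rounded vectors differ by more than $\theta$ in some coordinate. Compatibility then requires a collision of $\chi$ on distinct arguments, which has probability at most $0.01/N_1$.

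Together with Claim 3, properties (a) and (b) give, respectively,
$$P[x,y\text{ are incompatible}]\le1.03/N_2,\tag{3}$$
$$P_b[x,y\text{ are compatible}]\le1.02/N_1.\tag{4}$$

The main lemma finds a distribution close to $P_b$ under which $x$ and $y$ are as likely to be compatible as under $P$.

**Lemma 3.2.** *Suppose that $f$ satisfies (a) and $d\le W^2$. For every $t\ge1$ there are a block $b$ and a distribution $Q$, on the same sample space as $P$, such that:*

1. *$(g,y)$ has the same distribution under $Q$ and $P$;*
2. *$Q[x,y\text{ are compatible}]=P[x,y\text{ are compatible}]$;*
3. *$\displaystyle \mathrm{KL}(Q\|P_b)=O\Big(\frac{\ln W}{k}\Big(\frac{t^j}{N_2}+\frac Dt\Big)\Big)$.*

*Proof.* We identify leaves with their positions, and prune them in $D$ rounds. Initially all leaves are alive. Round $i$ proceeds as follows.

- Each vertex $v$ records the smallest interval $B_v(i)$ containing $g_i(u)$ for all living leaves $u$ in its subtree. The interval is empty if there are none.
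- If $B_{v_1}(i)\subseteq[g_i(y)-\theta,\,g_i(y)+\theta]$, we set $J(i)=\bot$.
- Otherwise we set $J(i)=g_i(y)$, and every living leaf $u$ with $|g_i(u)-J(i)|>\theta$ dies.

A leaf survives all rounds exactly when it is compatible with $y$. On the other hand, its survival can be determined from $g$, its position and $J$, without looking at $y$.

For $1\le h\le j$, define the *state*
$$\sigma_h=(g,\,u_h,\,J,\,B_{v_h}).$$
Call the steps of the proper descendants of $v_h$ *inner* at $h$. Call all other steps, including $z_h$, *outer* at $h$. Since $y$ is uniform, the following are mutually independent under $P$: the map $g$, the position $u_h$, the inner steps, and the outer steps.

We use two claims about $P$, proved afterwards.

**Claim 4.** *Given $\sigma_h$, the inner and outer steps at $h$ are independent.*

**Claim 5.** *$\displaystyle I(z_h;\sigma_h)+I(z_{h+1};\sigma_h)=O\Big(\ln W\cdot\Big(\frac{t^j}{N_2}+\frac Dt\Big)\Big)$.*

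Fix a block $b$. For each $h\le j$, let

- $\alpha_h$ be the distribution of $z_h^b$ given $\sigma_h$ and the earlier blocks $z_h^{<b}$;
- $\alpha'_h$ be the distribution of $z_{h+1}^b$ given $\sigma_h$ and $z_{h+1}^{<b}$.

Let $\pi_h$ be their coupling from Lemma 3.1, and put
$$q_h=\frac{\pi_h(z_h^b,z_{h+1}^b)}{\alpha_h(z_h^b)\,\alpha'_h(z_{h+1}^b)},\qquad\frac{dQ_b}{dP}=\prod_{h=1}^jq_h.$$
We verify that $Q_b$ is a distribution satisfying properties 1 and 2.

Call a random variable *upper* at $h$ if it is a function of $\sigma_h$ and the outer steps. Call it *lower* at $h$ if it is a function of $\sigma_h$ and the inner steps. The box of any vertex can be recomputed from $g$, $J$ and the leaves of its subtree, or from the boxes of its children. Therefore:

- $g$, $y$, $z_1,\dots,z_h$, $\sigma_1,\dots,\sigma_h$ and $q_1,\dots,q_{h-1}$ are upper at $h$;
- $z_{h+1},\dots,z_{j+1}$, $\sigma_h,\dots,\sigma_j$, $q_{h+1},\dots,q_j$ and the survival of $x$ are lower at $h$.

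Condition on $\sigma_h$, the outer steps and $z_{h+1}^{<b}$. By Claim 4, $z_{h+1}^b$ then has distribution $\alpha'_h$. As the first marginal of $\pi_h$ is $\alpha_h$, the conditional mean of $q_h$ is $1$. The same argument applies with the inner steps and $z_h^{<b}$. Hence
$$\mathbb E_P[\varphi\,q_h]=\mathbb E_P[\varphi]\quad\text{whenever $\varphi$ is upper at $h$ or lower at $h$.}\tag{5}$$

We use (5) to remove factors from $\mathbb E_P[\varphi\,q_1\cdots q_j]$ one at a time.

- If $\varphi$ is a function of $(g,y)$, remove $q_j,\dots,q_1$ in this order. This shows that $Q_b$ is a distribution with property 1.
- If $\varphi$ indicates that $x$ survives, remove $q_1,\dots,q_j$ in this order. This gives property 2.
- If $\varphi$ is a function of $(\sigma_h,z_h,z_{h+1})$, remove $q_j,\dots,q_{h+1}$ and then $q_1,\dots,q_{h-1}$. This gives $\mathbb E_{Q_b}[\varphi]=\mathbb E_P[\varphi\,q_h]$.

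Given $(\sigma_h,z_h^{<b},z_{h+1}^{<b})$, the pair $(z_h^b,z_{h+1}^b)$ has distribution $\alpha_h\times\alpha_h'$ under $P$. The last identity and Lemma 3.1 therefore give
$$\begin{aligned}
\mathrm{KL}(Q_b\|P_b)&=\sum_{h=1}^j\mathbb E_P\Big[q_h\ln\frac{q_h}{\rho(z_h^b,z_{h+1}^b)}\Big]\\
&=\sum_{h=1}^j\mathbb E_P\big[\mathrm{KL}(\pi_h\|\nu)-\mathrm{KL}(\alpha_h\|U)-\mathrm{KL}(\alpha'_h\|U)\big]\\
&\le C_\eta\sum_{h=1}^j\Big(I(z_h^b;\sigma_h\mid z_h^{<b})+I(z_{h+1}^b;\sigma_h\mid z_{h+1}^{<b})\Big).
\end{aligned}$$
In the last line we used that the blocks of a step are independent and uniform under $P$. Summing over $b$ and applying the chain rule,
$$\sum_{b=1}^k\mathrm{KL}(Q_b\|P_b)\le C_\eta\sum_{h=1}^j\big(I(z_h;\sigma_h)+I(z_{h+1};\sigma_h)\big).$$
By Claim 5, the block with the smallest term satisfies property 3. ∎

It remains to establish the two claims.

*Proof (of Claim 4).* Fix $g$ and $u_h$. The inner steps determine the positions in the subtree of $v_h$. The outer steps determine $y$ and all other positions.

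Given any string $J^*$, we can *replay* the pruning, using $J^*$ in place of $J$ to decide which leaves die. The intervals of round $i$ depend only on the first $i-1$ entries of $J^*$. By induction on $i$, we have $J=J^*$ exactly when every $J^*(i)$ is the value that our rule prescribes from $g_i(y)$ and the replayed interval at the root.

Consequently the event $\{J=J^*,\ B_{v_h}=B^*\}$ is the intersection of two events.

- The replay of $J^*$ in the subtree of $v_h$ produces $B^*$. This depends only on the inner steps.
- When $B^*$ is used as the box of $v_h$, and $J^*$ is replayed in the rest of the tree, the rule prescribes $J^*$. This depends only on the outer steps.

Conditioning independent variables on such an intersection leaves them independent. ∎

*Proof (of Claim 5).* Since $d\le W^2$, we have $\ln(RDN_2)=O(\ln W)$. A box takes at most $R^{2D}$ values, so
$$H(B_{v_h})=O(D\ln W).$$

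Whenever $J(i)\ne\bot$, at least one leaf dies. By (3) and the symmetry of the leaves, the expected number of such entries is at most $1.03\,t^j/N_2$. Put $\xi=1/(DN_2)$. Consider the product distribution on strings that gives $\bot$ probability $1-\xi$ and every other symbol probability $\xi/R$. Entropy is at most cross-entropy with respect to this distribution, so
$$H(J)\le\frac{1.03\,t^j}{N_2}\ln\frac R\xi+2D\xi=O\Big(\frac{t^j\ln W}{N_2}\Big).$$

The step $z_h$ is independent of the triple consisting of $g$, $u_h$ and the inner steps. The state $\sigma_h$ is a function of this triple and $J$. Hence $I(z_h;\sigma_h)\le H(J)$.

The steps of the $t$ children of $v_h$ are independent of each other and of $(g,u_h)$. So their mutual informations with $\sigma_h$ sum to at most $H(J)+H(B_{v_h})$. Permuting the children together with their subtrees does not change $\sigma_h$, so these $t$ quantities are equal. Thus
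$$I(z_{h+1};\sigma_h)\le\frac{H(J)+H(B_{v_h})}t,$$
and the claim follows. ∎

*Proof (of the Theorem).* Take $Q$ and $b$ from Lemma 3.2. By (3), compatibility of $x$ and $y$ has probability at least $0.485$ under $Q$. By (4), it has probability at most $1.02/N_1\le0.34$ under $P_b$. Use Pinsker's inequality for bounded $N_1$ and (1) for large $N_1$. This gives
$$\mathrm{KL}(Q\|P_b)=\Omega(\lambda).\tag{6}$$
Hence there is a constant $C_1$ such that, for every $t\ge1$,
$$k\lambda\le C_1\ln W\cdot\Big(\frac{t^j}{N_2}+\frac Dt\Big).$$

If $W$ is bounded by a constant, the theorem follows from $d\ge1$. For large $W$, choose
$$t=\Big\lfloor\Big(\frac W{2C_1\ln W}\Big)^{1/j}\Big\rfloor\ge1.$$
The first term on the right then contributes at most $k\lambda/2$. Therefore
$$D\ge\frac{k\lambda t}{2C_1\ln W}=\Omega\Big(\frac{k\lambda W^{1/j}}{\ln^2W}\Big).$$
Finally, $D-d=O(\lambda)$, which is at most half of this bound when $W$ is large. ∎

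**Application to near neighbor.** The reduction in [Ind03] uses (b) only through a union bound over the data set. One might hope to gain by letting the contractions of different data points be correlated. The proof above excludes this too, for the following variant of the nearest-neighbor-preserving embeddings of [IN07].

**Corollary 3.1.** *Fix $c\ge1$ and $\beta>0$. Let $n$ be sufficiently large and $m\ge C\ln(kn)$, for a suitable constant $C$. Suppose that a random map $f:(\ell_2^m)^k\to\ell_\infty^d$ satisfies (a) with $N_2=2$. Suppose also that, for every $y$ and any $n$ points at distance at least $c$ from $y$, with probability at least $3/4$ all their images are at distance more than $1+\beta$ from $f(y)$. Then*
$$d=\Omega\Big(\frac{(k\ln n)^{1+1/\lfloor c^2\rfloor}}{\ln^2(k\ln n)}\Big).$$

*Proof.* Use the construction above with $N_1=n$ and $N_2=2$. Lemma 3.2 does not use (b), so we only need to reprove (6).

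Let $\kappa(g,y)$ be the conditional probability under $P_b$ that $x$ is compatible with $y$. Given $y$, draw $n$ independent copies of $x$ under $P_b$. By Claim 3, all are at distance at least $c$ from $y$, except with probability $0.01$. Collisions of $\chi$ contribute another $0.01$. So none of them is compatible with $y$ with probability at least $0.73$. That is, $\mathbb E(1-\kappa)^n\ge0.73$.

Since $e^{-5}<0.01$, we have $\kappa\le5/n$ with probability at least $0.72$. By property 1 this also holds under $Q$.

Let $E$ be the event that $\kappa\le5/n$ and that $x,y$ are compatible. Then $Q(E)\ge0.72+0.485-1>0.2$, whereas $P_b(E)\le5/n$. Now (1) gives (6). ∎

**Other applications.** Take $k=1$ and $N_2=2$ in Theorem 3.1. An asymmetric embedding of infinite-dimensional $\ell_2$ into $\ell_\infty^d$ with distortion $c$ cannot guarantee a contraction probability smaller than
$$\exp\big(-O(d^{\,1-1/(\lfloor c^2\rfloor+1)}\ln^2(2d))\big).$$
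The Gaussian map achieves $\exp(-\tilde\Omega(d^{\,1-1/c^2}))$. Thus the decay in $d$ is only stretched-exponential, whatever the map.

## 4 Probability of expansion

In this section we obtain the exact exponent of $N_2$ when $c^p\ge2$. Let $1\le p\le2$, and let $f$ be a $(c,\beta)$-gap embedding of infinite-dimensional $\ell_p$ into $\ell_\infty^d$. Scale the cube $\{-1,1\}^m$ so that opposite vertices are at distance $c$. Two vertices are then at distance at most $1$ exactly when they differ in at most a $c^{-p}$ fraction of the coordinates.

Give a vertex $x$ the *color* $(i,s)\in\{1,\dots,d\}\times\{-1,1\}$ if
$$s\,\big(f_i(x)-f_i(-x)\big)>1.$$
If several colors qualify, choose the first. By (b), the expected fraction of colored vertices is at least $2/3$.

Fix $0<\epsilon<c^{-p}\le1/2$, and draw $x,y$ as in Claim 2. Let $\Pi$ be the probability, over $f$, $x$ and $y$, that $x$ and $-y$ are colored and have the same color. We bound $\Pi$ from both sides.

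**Claim 6.** *$\Pi\le2/N_2+o(1)$ as $m\to\infty$.*

*Proof.* If the common color is $(i,s)$, adding the two defining inequalities gives
$$s\big(f_i(x)-f_i(y)\big)+s\big(f_i(-y)-f_i(-x)\big)>2.$$
So one of the pairs $(x,y)$ and $(-x,-y)$ is mapped to distance more than $1$. Both pairs are at distance at most $1$ with probability $1-o(1)$, independently of $f$. Now apply (a). ∎

**Claim 7.** *$\Pi\ge(2d)^{1-1/\epsilon}(2/3)^{1/\epsilon}$.*

*Proof.* Fix $f$, and let $A_1,\dots,A_{2d}$ be the color classes. Apply Claim 2 to $A_i$ and $-A_i$. The conditional probability of equal colors is at least
$$\sum_iU(A_i)^{1/\epsilon}\ge(2d)^{1-1/\epsilon}\Big(\sum_iU(A_i)\Big)^{1/\epsilon}.$$
Average over $f$ using Jensen's inequality. ∎

Let $m\to\infty$, and then let $\epsilon$ increase to $c^{-p}$. We obtain $(2d)^{c^p-1}\ge(2/3)^{c^p}N_2/2$. Since $c^p\ge2$, this proves the following theorem.

**Theorem 4.1.** *Let $1\le p\le2$ and $c^p\ge2$. Every $(c,\beta)$-gap embedding of infinite-dimensional $\ell_p$ into $\ell_\infty^d$ satisfies*
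$$d\ge\tfrac19\,N_2^{1/(c^p-1)}.$$
*Letting $\beta\to0$, the same holds for asymmetric embeddings with distortion $c$.*

For $p=2$ this matches Claim 1. For $p<2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically into Hilbert space [Sch38]. Composing this embedding with the Gaussian map gives a $(c,\beta)$-gap embedding of $\ell_p$ whenever $c^p>(1+\beta)^2$. This is a version of the construction sketched in [Ind03, Section 5]. Its dimension is
$$\tilde O\big(\lambda(\lambda N_2)^{1/(c^p(1+\beta)^{-2}-1)}\big).\tag{7}$$
Hence, for gap embeddings, the exponent in Theorem 4.1 is exact in the limit $\beta\to0$.

## 5 Additional observations and open problems

We first justify the statement that nonlinear gap embeddings can be much stronger than linear ones. Let $f$ be a linear $(c,\beta)$-gap embedding of $\ell_p$, where $1\le p<2$. Suppose that $n=\lfloor\log_2N_1\rfloor-2\ge1$.

By (a), each basis vector $e_s$ satisfies $|f(e_s)|_\infty\le1$ with probability at least $1/2$. Choose $n$ distinct basis vectors at random from the first $m$. By Jensen's inequality, all of them satisfy this bound with probability at least $2^{-n}-o(1)$ as $m\to\infty$.

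Let $x$ be their sum with random signs, scaled to have norm $c$. By Hoeffding's inequality,
$$|f(x)|_\infty\le c\,n^{1/2-1/p}\sqrt{2\ln(4d)}$$
with probability at least $2^{-n-1}-o(1)>1/N_1$. By (b), the right side exceeds $1$. Therefore $\ln(4d)\ge n^{2/p-1}/(2c^2)$. The nonlinear bound (7), in contrast, is polynomial in $\lambda$.

The first open problem is whether $\lfloor c^2\rfloor$ in Theorem 3.1 can be replaced by $c^2-1$ for all $c\ge\sqrt2$. Theorem 4.1 shows that it can when $k$ and $N_1$ are constant. Our proof for general $k$ and $N_1$ uses a whole number of steps, and we do not see how to interpolate.

The second concerns $c=1+\epsilon$ with $\epsilon$ small. Here the Gaussian map has dimension $W^{\Theta(1/\epsilon)}$, while our lower bound is at most quadratic in $W$. For gap embeddings, a substantial improvement runs into a known problem in communication complexity.

Suppose that distance at least $1+\epsilon$ can be distinguished from distance at most $1$ by an Arthur–Merlin protocol of cost $A\ge1$. This means a random union of $2^A$ rectangles that contains each far pair with probability at least $2/3$, and each near pair with probability at most $1/3$. The majority of $O(\log W)$ runs is a union of $W^{O(A)}$ rectangles, with error at most $1/(10W)$.

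Turn each rectangle $E\times F$ into a coordinate equal to $1$ on $E\setminus F$, to $-1$ on $F\setminus E$, and to $0$ elsewhere. A difference greater than $1$ requires that $(x,y)$ or $(y,x)$ is accepted. A difference of $2$ occurs whenever $(x,y)$ is accepted and both $(x,x)$ and $(y,y)$ are rejected. So $\lceil\lambda\rceil$ independent copies for each block give a $(1+\epsilon,1/2)$-gap embedding of dimension $W^{O(A)}$.

With shared randomness, this distance problem reduces to a gap Hamming problem on $O(1/\epsilon^2)$ bits, by standard hashing. A lower bound of $W^{\omega(\log(1/\epsilon))}$ for gap embeddings would therefore give a superlogarithmic Arthur–Merlin lower bound for an explicit problem. To our knowledge no such bound is known (see [GPW16]). This argument does not apply to embeddings that must work at all scales. Can one prove a bound of $W^{\Omega(1/\epsilon)}$ for those?
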